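# The Price of Privacy via Learning Rates: A Tight Quadratic Lower Bound for Federated Learning with Local Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rate perturbation tries to protect a federated learning (FL) client by changing only its step sizes. We determine the worst-case cost of the best defense of this kind. A client makes one pass of SGD with bounded learning rates, which it may choose secretly and as any randomized function of its data. It keeps some parameters local and uploads $d$ others, rounded to $b\ge C\ln d$ bits each.

We construct a smooth, strongly convex loss on which $(\varepsilon,\delta)$-differential privacy forces the client to nearly switch off $\Omega(d^2b/\varepsilon)$ steps, or a constant fraction of its steps if it has fewer. This holds for $\varepsilon\le1$ and $\delta\le\varepsilon/(d^2b)^2$. An inefficient defense matches the bound up to a constant when $\delta\ge2^{-db}$. If rounding is replaced by an arbitrary perturbation of 1% of the update's norm, $\Omega(d^2/(\varepsilon\ln d))$ steps are still needed, for $\delta\le\varepsilon/d^4$. The proof builds datasets from a graph of large girth. The update then exposes about $d$ locations in that graph while using only as many bits as one location needs.

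## 1. Introduction

In federated learning [2], clients keep their records and send model updates to a server. The updates can still reveal the records [3, 4]. The usual remedy is differential privacy (DP) [5], obtained by clipping gradients and adding noise [6], at some cost in accuracy.

Wan et al. [1] proposed a lighter remedy, learning rate perturbation (LRP). Each local step uses a secret rate drawn uniformly from $[0,2\eta]$, so the upload remains a model that SGD really produces. They proved convergence for smooth, strongly convex losses and supported the privacy claim by experiments.

**Limits of testing one defense.** An attack on uniformly random rates would leave the underlying idea open. A client could adapt its rates to its data, skip revealing records, and use the other steps to hide the omissions. To assess the idea, we have to consider all such policies.

This leads to the question: *How much of its training must a client give up to obtain privacy from its learning rates?*

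One might expect the answer to be about $db/\varepsilon$ steps, since that many records suffice for private selection among $2^{db}$ uploads [13]. One might even expect the precision $b$ to be almost free when $\delta>0$, as it is in related problems [9, 10]. Both expectations fail for clients that keep some parameters local.

Our contributions are the following.

- *A tight lower bound.* For $b\ge C\ln d$ and inverse-polynomial $\delta$, some smooth, strongly convex loss forces every private defense to suppress $\Omega(d^2b/\varepsilon)$ steps of a sufficiently long pass (Theorem 1). This is $d$ times the private selection bound. The defense may know the loss and use unlimited computation.
- *Robustness to added noise.* A nearly quadratic bound holds even if the client may move its update by 1% of its norm in any way it likes (Theorem 2).

We also give a matching defense (Proposition 3). It is a short combination of known ideas, included to show that Theorem 1 is sharp.

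## 2. Related Work

### 2.1. Privacy from Training Randomness

Hyland and Tople [7] study empirically the privacy supplied by SGD's own randomness. Zhang et al. [8] ask when the randomness in aggregated FL updates can replace added noise. These works and [1] examine particular sources of randomness. Our bounds cover every rule for choosing the rates.

### 2.2. Private Evaluation by Deleting Records

A zero learning rate deletes a record, so our question is related to private black-box evaluation. Suppose a function has $N$ possible values.

- For real-valued functions, Linder et al. [9] release a number between the smallest and largest values obtainable by $2^{O(\log^*N)}\log(1/\delta)/\varepsilon$ deletions. They also prove a lower bound of order $\log\min\{N,1/\delta\}/\varepsilon$.
- For values in $\mathbb R^d$, Afzali, Ashtiani and Smith [10] release a point in the *convex hull* of the values obtainable by $\tilde O(d^{2.5}8^{\log^*N}\log(1/\delta)/\varepsilon)$ deletions.
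- Beimel et al. [11] prove a lower bound for finding a point in a convex hull under approximate DP. It is linear in $d$ and in the iterated logarithm of the domain size.

A convex combination of trained models need not be reachable by any choice of rates. Theorem 1 shows that requiring a reachable output changes the dependence on $N=2^{db}$ from a function of $\log^*N$ to $d\log N$. We know of no earlier published lower bound for this problem under approximate DP that is superlinear in $d$.

Two ingredients come from coarse geometry. Willett [14] showed that graphs of large girth and degree at least three admit no slowly varying family of locally supported distributions. Our final attack uses the same phenomenon. Our encoding by edge parities is the homology-cover construction of Arzhantseva, Guentner and Špakula [15] and Ostrovskii [16]. We also use averaging over level sets [17] and a restricted isometry argument [18]. The step that gains the factor $d$ is Lemma 3.

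## 3. Preliminaries

### 3.1. Local Training

A client holds $\mathcal D=(x_1,\dots,x_E)$. Its model has an uploaded part $W\in\mathbb R^d$ and a local part $V$ of any finite dimension, as in personalized FL [19]. Starting from zero, it performs

$$(V_t,W_t)=(V_{t-1},W_{t-1})-\eta_t\nabla\ell(V_{t-1},W_{t-1};x_t),\qquad t=1,\dots,E. \tag{1}$$

The nominal learning rate is $\eta$. Step $t$ is *suppressed* if $\eta_t<\eta/d$.

The quantizer $Q_b$ divides $[-1,1]$ into $2^b$ equal intervals and rounds each coordinate to the nearest midpoint.

### 3.2. Defenses and Privacy

A *defense* is any randomized rule that, given $\ell$ and $\mathcal D$, chooses the rates and an upload $Y\in\mathbb R^d$. The server sees only $Y$. The defense is $(\varepsilon,\delta)$-DP if

$$\Pr_{\mathcal D}[Y\in A]\le e^\varepsilon\Pr_{\mathcal D'}[Y\in A]+\delta$$

for every event $A$ and all datasets differing in one record. For datasets differing in at most $m$ records, iteration gives

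$$\Pr_{\mathcal D}[Y\in A]\le e^{m\varepsilon}\big(\Pr_{\mathcal D'}[Y\in A]+m\delta\big). \tag{2}$$

## 4. The Cost of Learning Rate Defenses

### 4.1. Where the Extra Factor Comes From

We first describe the construction informally, ignoring logarithms and $\varepsilon$.

Suppose a dataset encodes a location in a graph that is locally a tree, and the upload reveals a vertex within distance $r$ of that location. Seen from most neighboring locations, this vertex points back toward the true one. That violates privacy, and revealing the vertex takes about $r$ bits.

To withstand $dr$ deletions, we need many such locations, so that another is available when one becomes unreadable. Training is continuous in the rates, so some uploads must blend about $d$ locations. If these could drift independently, the upload would need $dr$ bits. This approach therefore stops at a lower bound of order $db$.

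We prevent independent drift by arranging the datasets themselves in a graph that is locally a tree. Deleting $dr$ records leaves the dataset's position uncertain within a subtree of about $dr$ vertices. Pruning its branches to depth $r$ leaves a core with about $d$ leaves.

The upload reports only locations that are constant on this core. All of them are then read at a *single* vertex within distance $r$ of the true position. Together they cost $r$ bits, so we may take $r\approx db$.

### 4.2. Lower Bounds

The loss we construct satisfies the following condition.

**Assumption 1.** *For every record $x$, the function $\ell(\cdot\,;x)$ is infinitely differentiable, $\frac12$-strongly convex and $2$-smooth in $(V,W)$.*

The remaining conditions concern the defense.

**Assumption 2.** *All rates lie in $[0,2\eta]$, and at most $k$ steps are suppressed.*

**Assumption 3.** *The upload is $Y=Q_b(W_E)$.*

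**Assumption 4.** *The upload satisfies $\|Y-W_E\|_2\le\|W_E\|_2/100$.*

A defense *meets* two of these assumptions if, on every dataset, both hold together with probability at least $1/2$. Assumption 2 allows every rate to be changed. It counts only the steps that are nearly switched off.

Below, $c$ is a small and $C$ a large absolute positive constant.

**Theorem 1.** *Let $d\ge C$, $b\ge C\ln d$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/(d^2b)^2$. Suppose*

$$1\le k\le c\,\frac{d^2b}{\varepsilon},\qquad E\ge Ck,\qquad \eta=\frac1{4E}.$$

*There are a finite record space, a finite-dimensional local part and a loss satisfying Assumption 1 for which no $(\varepsilon,\delta)$-DP defense meets Assumptions 2 and 3.*

**Theorem 2.** *Let $d\ge C$, $0<\varepsilon\le1$ and $\delta\le\varepsilon/d^4$. Suppose*

$$1\le k\le c\,\frac{d^2}{\varepsilon\ln d},\qquad E\ge Ck,\qquad \eta=\frac1{4E}.$$

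*There are a finite record space, a finite-dimensional local part and a loss satisfying Assumption 1 for which no $(\varepsilon,\delta)$-DP defense meets Assumptions 2 and 4.*

Both theorems are proved in Appendix A.

### 4.3. A Matching Defense

For $w\in[0,1]^E$, let $F_{\mathcal D}(w)$ be the value of $W_E$ under the rates $\eta_t=\eta w_t$. Call $w$ *allowed* if at most $k$ of its coordinates differ from $1$.

A set $R$ of steps *blocks* a quantized vector $y$ if no allowed $w$ vanishing on $R$ has $Q_b(F_{\mathcal D}(w))=y$. The score below adapts the depth function of [10].

---

**Algorithm 1** Private choice of learning rates.

**Input:** $\mathcal D$, $h=\lceil\frac2\varepsilon\ln(2^{db+2}/\delta)\rceil$ and $k=(d+1)h$.

**Output:** The upload.

1. For each quantized $y$, let $q(y)$ be the smallest size of a set blocking $y$, capped at $h+1$.
2. Sample $y$ with probability proportional to $e^{\varepsilon q(y)/2}$.
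3. If $q(y)>0$, choose an allowed $w$ that produces $y$. Otherwise take $w=(1,\dots,1)$.
4. Train with the rates $\eta w_t$ and upload $Q_b(W_E)$.

---

**Proposition 3.** *For every continuously differentiable loss and all $\varepsilon,\delta\in(0,1]$, Algorithm 1 is $(\varepsilon,\delta)$-DP. It always satisfies Assumptions 2 and 3, with $k=O\big(d(db+\ln(1/\delta))/\varepsilon\big)$.*

The proof is in Appendix B. In the range of Theorem 1, if also $\delta\ge2^{-db}$ and $E\ge Cd^2b/\varepsilon$, the worst-case number of suppressed steps is therefore $\Theta(d^2b/\varepsilon)$.

## 5. Discussion

Smoothness and strong convexity are central to the convergence guarantee for LRP [1]. Our results show that, when some parameters stay local, they do not reduce the worst-case cost of privacy. The hard loss has condition number at most four, yet it matches the upper bound for arbitrary continuously differentiable losses. The attack also never recovers the learning rates, so keeping them secret does not stop it.

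These are worst-case, information-theoretic statements. The loss is specially constructed, its local part is very large, and the constants are not optimized. Neither the attack nor Algorithm 1 is efficient. We do not prove the quadratic bound when $d$ counts every parameter of the model.

## 6. Conclusion and Future Work

For one-pass training with local parameters, and in the parameter range above, privacy through learning rates costs $\Theta(d^2b/\varepsilon)$ suppressed steps in the worst case. A 1% perturbation of the update leaves the cost nearly quadratic. The main remaining question is whether the same lower bound holds when the entire model is uploaded.

## Appendix A. Proofs of Theorems 1 and 2

We prove both theorems together, using these parameters.

| | $M$ | $s$ | $r$ |
|---|---|---|---|
| Case 1 (Theorem 1) | $d^2b$ | $\lfloor d/8\rfloor$ | $\lfloor db/(100\ln M)\rfloor$ |
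| Case 2 (Theorem 2) | $d^2$ | $\lfloor10^{-6}d/\ln d\rfloor$ | $s$ |

Set

$$K=sr,\qquad \Delta=M^2,\qquad m=\Big\lfloor\frac{\ln M}{2\varepsilon}\Big\rfloor,\qquad n=\lfloor E/2\rfloor.$$

For large $C$ and small $c$, the hypotheses give

$$r,s\ge2,\quad K\le M,\quad m\ge\frac{\ln M}{4\varepsilon},\quad mK\ge6k,\quad \frac kn\le e^{-32},\quad \delta\le\frac{\varepsilon}{M^2}. \tag{3}$$

### A.1. The Graph

Let $\Gamma$ be the free product of $M\Delta$ groups of order two. Divide its generators into $M$ *families* of size $\Delta$. Let $\pi_f:\Gamma\to\Gamma$ be the homomorphism that erases all letters outside family $f$.

There is a homomorphism $\theta$ from $\Gamma$ to a finite group that kills no nonempty reduced word of length at most $10M$. To obtain it, take the ball of radius $10M$ in the Cayley tree. Let each generator swap the endpoints of its edges inside the ball and fix all other vertices. Every such word moves the center.

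Let $G$ be the Cayley graph of the image of $\Gamma$ under $(\theta,\theta\pi_1,\dots,\theta\pi_M)$. Let $H_f$ be the Cayley graph of $\theta\pi_f(\Gamma)$ with the generators of family $f$. Write $u_f:G\to H_f$ for the coordinate projection.

All these graphs are finite and connected, with girth greater than $10M$. The degree of $G$ is $M^3$, and that of $H_f$ is $\Delta$. An edge of family $f$ moves $u_f$ along the corresponding edge of $H_f$ and fixes every other $u_{f'}$. Hence

$$\sum_f\operatorname{dist}(u_f(v),u_f(a))\le\operatorname{dist}(v,a). \tag{4}$$

### A.2. The Datasets

Give each edge $e$ of $G$ a list $I_e$ of $m$ independent uniform indices from $\{1,\dots,n\}$. For a set $R$ of indices, let $G_R$ consist of the edges whose lists lie entirely in $R$.

Call a vertex $v$ *confined* if its component in $G_R$ has at most $K$ vertices whenever $|R|=k$. By the girth bound, these components are trees.

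**Lemma 1.** *Each vertex is confined with probability at least $7/8$.*

*Proof.* A larger component contains a tree with $K$ edges through $v$. Encoding depth-first tours shows that there are at most $(4M^3)^K\le M^{4K}$ such trees. Put $p=k/n$. By (3), $p^{m/2}\le M^{-4}$. The failure probability is thus at most

$$\binom nkM^{4K}p^{mK}\le(e/p)^kp^{mK/2}\le(ep^2)^k\le\tfrac18.\qquad\square$$

Fix a vertex $v_0$. A *state* is a pair $\omega=(v,J)$, where $J$ is an edge set whose odd-degree vertices form $\{v_0\}\triangle\{v\}$. For each $v$, the possible $J$ form a coset of the cycle space. A uniform state therefore has a uniform vertex.

A generator $\sigma$ acts on states by moving $v$ along its $\sigma$-edge and toggling that edge in $J$. This action is an involution.

The dataset $\mathcal D_\omega$ consists of the records

$$x_i(\omega)=\big(i,\{e\in J:i\in I_e\}\big),\qquad i\le n,$$

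followed by $E-n$ copies of a fixed record $\star$. Let $\mathcal X$ be the finite set of all the records $x_i(\omega)$. The encoding has two properties.

**(D1)** The datasets $\mathcal D_\omega$ and $\mathcal D_{\omega\sigma}$ differ in at most $m$ records.

**(D2)** If $(v,J)$ and $(v',J')$ have the same records outside $R$, then $v$ and $v'$ are connected in $G_R$. Indeed, $J\triangle J'$ lies in $G_R$, and its odd-degree vertices form $\{v\}\triangle\{v'\}$.

### A.3. Labels and Decoding

A *label* is a pair $(f,z)$ with $z\in H_f$. Give the labels independent random vectors $\xi(f,z)$. These are uniform on $[0,1]^d$ in Case 1 and distributed as $\mathcal N(0,I/d)$ in Case 2.

A *pattern* $(a,S)$ consists of a vertex $a$, called its anchor, and a set $S$ of $s$ families. Its labels are $(f,u_f(a))$ for $f\in S$. A *mixture at $v$* is a convex combination

$$P=\sum_{f\in S}\alpha_f\,\xi(f,u_f(a)),\qquad \operatorname{dist}(v,a)\le r.$$

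Say that $Y$ *fits* $v$ if some mixture $P$ at $v$ and some $\lambda\in[\frac1{32d},\frac12]$ satisfy

$$\|Y-\lambda P\|_\infty\le2^{1-b}\ \text{ (Case 1)},\qquad \|Y-\lambda P\|_2\le0.011\,\|\lambda P\|_2\ \text{ (Case 2)}.$$

Call $v$ *separated* if the following holds.

- **Case 1.** Take any two patterns anchored within $r+2$ of $v$, counting shared labels once. No vector of the first is within $\ell_\infty$-distance $\tau=16d^22^{-b}$ of the span of all the remaining vectors.
- **Case 2.** Take any set of at most $2s$ labels $(f,z)$ with $\sum\operatorname{dist}(u_f(v),z)\le4r$. The Gram matrix of their vectors is within $0.05$ of the identity in operator norm.

**Lemma 2.** *Each vertex is separated with probability at least $7/8$. Moreover, there are decoders $\operatorname{dec}_f(Y,v')\in H_f$ with the following property. If $v$ is separated and $Y$ fits $v$, then some family $f$ and some $z$ within $r$ of $u_f(v)$ satisfy $\operatorname{dec}_f(Y,v')=z$ for every neighbor $v'$ of $v$.*

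*Proof in Case 1.* Consider a subspace of dimension $j<2s$. Choose a largest minor of a basis matrix. By Cramer's rule, on the subspace every coordinate is a combination of the $j$ chosen coordinates, with coefficients in $[-1,1]$.

Suppose a point is within $\tau$ of the subspace. Its $j$ chosen coordinates then confine each other coordinate to an interval of length $2(j+1)\tau$. For a uniform point, this has probability at most

$$(4s\tau)^{d-2s}\le(8d^32^{-b})^{3d/4}\le2^{-db/2}.$$

There are at most $s(M^{3(r+3)}M^s)^2\le e^{db/10}$ events to exclude, using $b\ge C\ln d$. A union bound proves the first claim.

Given $(Y,v')$, take the first pattern $(a',S')$ anchored within $r+1$ of $v'$ whose span is within $2^{1-b}$ of $Y$. Set $\operatorname{dec}_f(Y,v')=u_f(a')$ for all $f$. If there is no such pattern, answer arbitrarily.

Suppose $Y$ fits $v$ through $(a,S)$, and choose $f$ with $\alpha_f\ge1/s$. At every neighbor $v'$ the decoder finds a pattern, because $(a,S)$ qualifies. The span it finds is within $2^{2-b}$ of $\lambda P$. If that pattern omitted the label $(f,u_f(a))$, this label's vector would be within $2^{2-b}s/\lambda\le\tau$ of the span of the remaining vectors. Separation rules this out, so $u_f(a')=u_f(a)$.

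*Proof in Case 2.* We use the following bound [20]. For $j\le d$, a $d\times j$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values within $\sqrt{j/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$.

With $t=0.01$, each set of labels fails with probability at most $2e^{-d/20000}$. A set can be described by writing, for each label, its family followed by a path from $u_f(v)$. This takes at most $6s$ symbols, so there are at most $(M+\Delta+1)^{6s}\le d^{36s}$ sets. A union bound proves the first claim.

Put $y=Y/\|Y\|_2$, answering arbitrarily if $Y=0$. Let $\operatorname{dec}_f(Y,v')$ maximize

$$\langle y,\xi(f,z)\rangle^2-\frac{\operatorname{dist}(u_f(v'),z)}{8r}$$

over all $z$ within $r+1$ of $u_f(v')$.

Suppose $Y$ fits $v$ through $(a,S)$. Write $z_f=u_f(a)$, let $A$ have columns $\xi(f,z_f)$ for $f\in S$, and put $\beta=\alpha/\|\alpha\|_2$. By (4), separation applies to $A$. It gives

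$$\|y-A\beta\|_2\le0.022+\big|1-\|A\beta\|_2\big|\le0.05,\qquad\text{hence}\qquad \|A^\top y\|_2\ge0.85.$$

Assume for contradiction that every $f\in S$ is decoded as some $z'_f\ne z_f$ at some neighbor of $v$. Let $t_f=\operatorname{dist}(u_f(v),z'_f)\le r+2\le2r$. Moving from that neighbor to $v$ changes each distance by at most one. Summing the decoders' inequalities and using (4) gives

$$\sum_{f\in S}\Big(\langle y,\xi(f,z'_f)\rangle^2-\frac{t_f}{8r}\Big)\ge0.85^2-\frac{r+2s}{8r}>0.3. \tag{5}$$

Split $S$ greedily into batches with $\sum t_f\le3r$, so that all but at most one have $\sum t_f\ge r$. Let $A'$ contain the vectors $\xi(f,z'_f)$ of one batch. Separation applies to $A$ and $A'$ together, so

$$\|A'^\top y\|_2\le\|A'^\top A\|+0.05\,\|A'\|\le0.15.$$

A batch with $\sum t_f\ge r$ contributes at most $0.15^2-\frac18<0$ to (5). The remaining batch contributes at most $0.15^2$. This contradicts (5). $\square$

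Call a vertex *good* if it is confined and separated. By Lemmas 1 and 2, we may fix the lists and vectors so that at least three quarters of the vertices are good.

### A.4. A Continuous Statistic with One Anchor

Let $\mathcal U\subset\mathbb R^{\mathcal X}$ consist of the vectors

$$U=\sum_{i\le n}w_i\,\mathbf e_{x_i(\omega)},$$

where $\omega$ has a good vertex and $w\in[0,1]^n$ has at most $k$ coordinates different from $1$. Such a vector determines $w$ and the records of positive weight.

**Lemma 3.** *There is a continuous map $\Phi:\mathcal U\to\mathbb R^d$ such that $\Phi(U)$ is a mixture at $v$ whenever $U$ arises from a state with good vertex $v$.*

*Proof.* Fix such a state and a set $R$ of size $k$, and let $w=1$ outside $R$. Let $T$ be the component of $v$ in $G_R$, a tree with at most $K$ vertices. Write $[p,q]$ for a path in $T$ and $|pq|$ for its number of edges.

Give each edge $e$ of $G$ the length $\max_{i\in I_e}w_i$. Let $\kappa(p)$ be the resulting shortest-path distance from $v$ to $p$. For $u\in T$, define

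$$g(u,p)=|up|-K\kappa(p),\qquad \psi(u)=\max_{p,q\in T:\ u\in[p,q]}\min\{g(u,p),g(u,q)\}.$$

A maximizing pair is a pair of *witnesses* for $u$. Taking $p=q=v$ shows that $\psi(v)\ge0$. Put $\mu=\min\{r,\max\psi\}\ge0$, and define the cores

$$C_\rho=\{u\in T:\psi(u)>\mu-\rho\},\qquad 0<\rho<\tfrac12.$$

The subtree spanned by a core $C$ has fewer than $M$ edges. By the girth bound, it is determined by $C$ alone. Let $f(C)$ be the first family with no edge in this subtree. Then $u_{f(C)}$ is constant on $C$, and we set

$$\Phi(U)=2\int_0^{1/2}\xi\big(f(C_\rho),\,u_{f(C_\rho)}(C_\rho)\big)\,d\rho. \tag{6}$$

*The map is well defined and continuous.* Suppose two states give the same $U$. By (D2), their vertices are joined by edges of length zero, so they give the same $\kappa$.

Every edge outside $G_R$ has length one, so $\{\kappa<1\}$ is a subtree of $T$. A vertex $p$ with $\kappa(p)\ge1$ has $g(u,p)\le-1$ and affects neither $\mu$ nor any core. Thus (6) is independent of the state and of $R$.

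For a fixed state and $R$, each $\psi(u)-\mu$ is continuous in $w$. When $w$ changes, the set of $\rho$ for which $C_\rho$ changes has measure at most the sum of the absolute changes in these numbers. So $\Phi$ is continuous on each of finitely many closed cubes covering $\mathcal U$, and hence on $\mathcal U$.

*All cores share a vertex near $v$.* Let $v^*$ maximize $\psi$. For any $p\in T$, one of the witnesses $q$ of $v^*$ satisfies $v^*\in[p,q]$. Therefore

$$\psi(u)\ge\min\{g(u,p),\psi(v^*)\}\qquad\text{for all }u\in[p,v^*]. \tag{7}$$

If $|vv^*|\le r$, take $a=v^*$. Otherwise take the vertex $a\in[v,v^*]$ with $|va|=r$, and apply (7) with $p=v$. In both cases $|va|\le r$ and $\psi(a)\ge\mu$. So $a$ belongs to every core.

*There are at most $s$ different cores.* As $\rho$ grows, the core changes only by absorbing vertices of

$$Z=\{u:\mu-\tfrac12<\psi(u)<\mu\}.$$

It suffices to show that $|Z|<s$.

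Root $T$ at $v^*$. Each $u\in Z$ has a witness $p_u$ that is $u$ or a descendant of $u$, and $g(u,p_u)>\mu-\frac12$. Every strict ancestor $u'$ of $u$ then has $g(u',p_u)>\mu+\frac12$, so $\psi(u')\ge\mu$ by (7). Hence no vertex of $Z$ is an ancestor of another.

If $\mu=r$, the paths $[u,p_u]$ are vertex-disjoint and have at least $r$ edges each. Thus $|Z|\le K/(r+1)<s$.

If $\mu<r$, then $\mu=\max\psi$. Two distinct vertices of $Z$ would give $\psi>\mu+\frac12$ at their lowest common ancestor. Thus $|Z|\le1<s$.

Consequently (6) is a convex combination of at most $s$ vectors, each of the form $\xi(f,u_f(a))$ with the same anchor $a$. Adding families with coefficient zero makes it a mixture at $v$. $\square$

### A.5. Realization by SGD

**Lemma 4.** *For every $\zeta>0$ there is a loss satisfying Assumption 1 with the following property. If $\omega$ has a good vertex $v$ and the rates satisfy Assumption 2, then training on $\mathcal D_\omega$ gives $\|W_E-\lambda P\|_2\le\zeta$ for some mixture $P$ at $v$ and some $\lambda\in[\frac1{32d},\frac12]$.*

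*Proof.* Take $V\in\mathbb R^{\mathcal X}$ and a large scale $\Lambda$. For $x\in\mathcal X$, put

$$\ell(V,W;x)=\tfrac12\|V\|^2+\tfrac12\|W\|^2-\Lambda V_x.$$

The rates sum to at most $1/2$, so every product of distinct factors $1-\eta_t$ is at least $1/2$. After $n$ steps,

$$W_n=0,\qquad V_n/\Lambda=X:=\sum_{i\le n}c_i\,\mathbf e_{x_i(\omega)},\qquad \eta_i/2\le c_i\le\eta_i.$$

Each unsuppressed step has $c_i\ge\eta/(2d)\ge\|X\|_\infty/(4d)$. The coordinatewise minimum $\min\{1,4dX/\|X\|_\infty\}$ therefore lies in $\mathcal U$, and

$$\Psi_0(X)=\Phi\big(\min\{1,4dX/\|X\|_\infty\}\big)$$

is a mixture at $v$.

Let $\mathcal K$ consist of all multiples $tX$, with $t\in[\frac12,1]$, of vectors arising in this way. It is compact and avoids zero. The map $\Psi_0$ is continuous on $\mathcal K$ and constant along rays.

By the Stone–Weierstrass theorem, some polynomial map $\Psi$ is within $\zeta/2$ of $\Psi_0$ on $\mathcal K$. Choose a smooth, compactly supported function $\chi$ with $\chi(X,W')=\langle W',\Psi(X)\rangle$ near $\mathcal K\times\{0\}$. Put

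$$\ell(V,W;\star)=\tfrac12\|V\|^2+\tfrac12\|W\|^2-\Lambda\,\chi(V/\Lambda,W/\Lambda).$$

The last term has Hessian $O(1/\Lambda)$ everywhere, so Assumption 1 holds for large $\Lambda$.

Write $X=V/\Lambda$. While $(X,W/\Lambda)$ stays in the chosen neighborhood, a step on $\star$ is

$$W\leftarrow(1-\eta_t)W+\eta_t\Psi(X),\qquad X\leftarrow(1-\eta_t)X+\eta_t\Lambda^{-2}D\Psi(X)^\top W.$$

First omit the $\Lambda^{-2}$ term. Then $X$ stays on one ray in $\mathcal K$, and $W$ stays bounded. The final $W$ is within $\zeta/2$ of $\lambda P$, where

$$P=\Psi_0(V_n/\Lambda),\qquad \lambda=1-\prod_{t>n}(1-\eta_t).$$

At least $E/4$ of these steps are unsuppressed, so

$$\tfrac12\ge\lambda\ge1-e^{-1/(16d)}\ge\tfrac1{32d}.$$

There are finitely many steps and states, and the admissible rates form a compact set. The true trajectories therefore converge uniformly to the simplified ones as $\Lambda\to\infty$. For large $\Lambda$ they stay in the neighborhood, and the error in $W_E$ is at most $\zeta$. $\square$

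In Case 1, take $\zeta=2^{-b}$. Then $W_E\in[-1,1]^d$, and $Q_b(W_E)$ fits $v$.

In Case 2, separation gives $\|\lambda P\|_2\ge1/(64d\sqrt s)$. For sufficiently small $\zeta$, every upload satisfying Assumption 4 therefore fits $v$.

### A.6. The Attack

Suppose an $(\varepsilon,\delta)$-DP defense meets the assumptions for this loss. Draw a uniform state $\omega$ and an independent uniform generator $\sigma$. Put $\omega'=\omega\sigma$, and let $v,v'$ be the vertices of these states. Run the defense on $\mathcal D_\omega$ to obtain $Y$.

The attacker receives $(Y,\omega')$ and lists at most $M$ guesses for $\sigma$. For each family $f$, it lists the first generator of that family that moves $u_f(v')$ closer to $\operatorname{dec}_f(Y,v')$, if there is one.

*The attack succeeds with probability at least $1/(4M)$.* With probability at least $\frac34\cdot\frac12$, the vertex $v$ is good and $Y$ fits $v$. On this event, Lemma 2 supplies a label $(f,z)$ determined by $(v,Y)$. The generator $\sigma$ is still uniform given $(\omega,Y)$.

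The vertex $z$ is within $r$ of $u_f(v)$, and $H_f$ has girth greater than $2r+4$. At least $\Delta-1$ generators of family $f$ therefore move $u_f(v)$ away from $z$. If $\sigma$ is one of them, it is the only generator that moves $u_f(v')$ closer to $z$, so it is listed. The success probability is at least

$$\frac38\cdot\frac{\Delta-1}{M\Delta}\ge\frac1{4M}.$$

*Privacy forbids this.* Each generator permutes the states, so $\sigma$ is uniform given $\omega'$. If $Y$ were generated from $\mathcal D_{\omega'}$, the list would contain $\sigma$ with probability at most $M/(M\Delta)=M^{-2}$. By (D1), (2) and (3), the actual success probability is at most

$$e^{m\varepsilon}(M^{-2}+m\delta)\le M^{-3/2}\big(1+\tfrac12\ln M\big)<\frac1{4M},$$

since $M$ is large. This contradiction proves Theorems 1 and 2. $\square$

## Appendix B. Proof of Proposition 3

We use the following variant, for the cube, of Karasev's topological central point theorem [12].

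**Lemma 5.** *Let $F:[0,1]^E\to\mathbb R^d$ be continuous, and let $k=(d+1)h$. There is a point $y^*$ such that, for every $R$ with $|R|\le h$, some allowed $w$ vanishing on $R$ has $F(w)=y^*$.*

*Proof.* Let $O_R$ be the complement of the compact set $\{F(w):w\text{ allowed},\ w_R=0\}$. If the lemma fails, the open sets $O_R$ with $|R|\le h$ cover the compact image of $F$.

That image has covering dimension at most $d$. It therefore carries a finite partition of unity $(\varphi_j)$ with at most $d+1$ functions nonzero at any point, where each $\varphi_j$ is positive only inside some $O_{R_j}$. Define

$$w(y)_t=\max\Big\{0,\ 1-(d+1)\sum_{j:\,t\in R_j}\varphi_j(y)\Big\}.$$

This vector is allowed and continuous in $y$. For some $j$ we have $\varphi_j(y)\ge1/(d+1)$. Then $w(y)$ vanishes on $R_j$ while $y\in O_{R_j}$, so $F(w(y))\ne y$.

By Brouwer's theorem, $w\circ F$ has a fixed point $w^*$ in the cube. The point $y=F(w^*)$ satisfies $F(w(y))=y$, a contradiction. $\square$

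The map $F_{\mathcal D}$ is continuous and does not depend on $x_t$ when $w_t=0$. Suppose $\mathcal D$ and $\mathcal D'$ differ only at $t$. If $R$ blocks $y$ for $\mathcal D$, then $R\cup\{t\}$ blocks $y$ for $\mathcal D'$. The score thus has sensitivity one, and the sample in step 2 is $(\varepsilon,0)$-DP [13].

By Lemma 5, $Q_b(y^*)$ has score $h+1$. A sample of score zero therefore has probability at most $2^{db}e^{-\varepsilon h/2}\le\delta/4$. In every other case the upload equals the sample. Hence the upload is $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP, and $(1+e^\varepsilon)/4\le1$. The chosen $w$ is always allowed, which gives Assumption 2. $\square$
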